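# Cliques and Pipes Determine the Number of Joint Response-Only Interventions up to an Additive O(log log p)

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter can often manipulate many variables but measure only one response. We ask how many such experiments are needed to identify the causal effects of all $p$ variables on the response. We consider adaptive hard interventions on sets of any size, with exact responses, a known observational distribution and essential graph, and no latent variables. We also assume a joint form of interventional faithfulness, which holds for almost all discrete and Gaussian models. For every essential graph, we determine the minimax number of experiments up to an additive $O(\log\log p)$. The answer depends only on the largest relevant undirected clique and on the lengths of certain unbranched causal paths, which we call pipes. For randomized strategies, the pipes alone determine the answer to the same accuracy. An example shows that the additive term in the deterministic bound cannot be removed.

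## 1. Introduction

A decision maker who wants to change a response $Y$ needs to know the effect of each variable on it. Observational data determine the causal graph only up to Markov equivalence, so experiments are required. Most of the theory of experimental design assumes that every variable is measured after each intervention.

Wang, Wu, Huang and Zhou (2020) dropped this assumption and measured only $Y$. They showed that comparing the response with the predictions of candidate graphs reveals edge directions. Their method uses at most $p$ single-variable interventions, and they analyzed its average cost on line and complete skeletons. Their work raises a basic question. For a given equivalence class, how many experiments does the best strategy need, and what makes observing only $Y$ expensive?

Under full observation, the corresponding question for joint interventions has a clean answer: the logarithm of the size of the largest undirected clique (Hauser & Bühlmann, 2014). That answer fails here, because one intervened variable can hide another from $Y$. On an undirected path ending at $Y$, one fully observed experiment orients every edge, whereas at least $\log_2(p+1)$ response-only experiments are needed.

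We show that such paths are essentially the only new obstruction. Let $\omega$ be the size of the largest clique in a chain component that contains an ancestor of $Y$. Let $\ell$ and $\ell^\circ$ be the largest numbers of vertices in a pipe and in a closed pipe (Definition 2). Put

$$\lambda=\max\{\log_2\ell^\circ,\ \log_3\ell\},\qquad \Lambda=\max\{\log_2\omega,\ \lambda\}.$$

We work with exact responses, joint interventions of any size, no latent variables and joint interventional faithfulness (Assumption 1). We make two contributions.

(1) **The cost for every essential graph.** The optimal deterministic strategy uses $\Lambda+O(\log\log p)$ experiments in the worst case. The optimal randomized strategy uses $\lambda+O(\log\log p)$ in expectation (Theorem 1). Thus, when $\ell\le\omega$, observing only $Y$ adds at most $O(\log\log p)$ experiments to the deterministic cost under full observation.

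(2) **The additive term is needed.** There are graphs on which the deterministic cost exceeds $\Lambda$ by $(1-o(1))\log_2\log_2p$ (Theorem 2). Our upper bound on the excess is $2\log_2\log_2(p+1)+O(1)$.

These results count experiments. They do not bound sample sizes or running time.

Sections 2 and 3 give background. Section 4 develops the strategy and Section 5 proves the bounds. Section 6 gives the example, and Section 7 concludes.

## 2. Related Works

For fully observed joint interventions, Eberhardt et al. (2005) proved logarithmic bounds in the number of variables. Eberhardt (2008) conjectured the bound in terms of the largest clique, and Hauser & Bühlmann (2014) proved it. Hu et al. (2014) showed that randomization reduces the cost to $O(\log\log p)$. Our clique adversary and our random splitting of cliques adapt arguments from these works.

The closest work is Wang et al. (2020), from which we take the observation model, the ancestor causal structure and the idea of interventional faithfulness. Wang & Zhou (2021) extended that approach to latent variables. To our knowledge, no earlier work characterizes the optimal number of joint response-only interventions for each essential graph.

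Perković (2020) characterized when a joint effect is identified in a partially oriented graph, and Guo & Perković (2021) enumerated the distinct possible effects. Proposition 1 borrows their device of separating effects with a distribution built on a path. Paths that expose one wire to a single output also appear in circuit learning (Angluin et al., 2009). Our graph tools are related to partition refinement (Rose et al., 1976) and to convexity in chordal graphs (Farber & Jamison, 1986).

## 3. Preliminary

Let $V=\{X_1,\dots,X_p,Y\}$ with $p\ge1$. There are no latent variables. We know the essential graph $\mathcal E$, whose class of DAGs is $[\mathcal E]$. We also know the observational distribution $P$, which has a positive density and is Markov to these DAGs. Every vertex counts as its own ancestor. An *ancestor*, without qualification, is an ancestor of $Y$.

An *experiment* intervenes on a set $S\subseteq V\setminus\{Y\}$. If the true DAG is $G$, the remaining variables have density

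$$\prod_{u\notin S}P(u\mid \mathrm{Pa}_G(u))=\frac{P(V)}{\prod_{s\in S}P(s\mid \mathrm{Pa}_G(s))}.\tag{1}$$

The experiment returns the *response* $r_G(S)$, which is the law of $Y$ as a function of the assigned values. The *ancestor structure* of $G$ is the subgraph induced by the ancestors. By (1), it determines every response.

We use the following standard facts.

- **(F1)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). Reversing an edge $u\to v$ with $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$ gives an equivalent DAG (Chickering, 1995).
- **(F2)** The chain components of $\mathcal E$ are chordal and can be ordered so that all directed edges point forward. A vertex with a directed edge into a component is a parent of the whole component. No member of $[\mathcal E]$ has a v-structure inside a component (Andersson et al., 1997).
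- **(F3)** In a chordal graph, any ordering of a clique is the beginning of a vertex ordering whose orientation has no v-structure. A connected chordal graph has a *clique tree*: a tree on its maximal cliques in which the cliques containing any given vertex form a subtree (Blair & Peyton, 1993).

Fact (F2) has a consequence that we use throughout.

- **(F4)** Inside a chain component, any two parents of a vertex are adjacent. Hence an induced path there has no collider, and it is directed if its first edge points forward.

## 4. The Proposed Approach

Like Wang et al. (2020), we must exclude accidental equalities between effects. We need a version of their assumption for joint interventions.

**Assumption 1 (Joint interventional faithfulness).** *Let $G,H\in[\mathcal E]$ and $S\subseteq V\setminus\{Y\}$. Let $\pi$ be a path from $s\in S$ to $Y$ that meets $S$ only in $s$ and has no collider in $H$. If $s$ has a parent on $\pi$ in exactly one of $G$ and $H$, then $r_G(S)\ne r_H(S)$.*

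**Proposition 1.** *Assumption 1 holds for Lebesgue-almost all parameters of the Gaussian model (with intercepts), and of the positive finite-state model with at least two states per variable. This remains true if each response is replaced by the mean of $Y$ at one fixed assignment, where the states of $Y$ are distinct real numbers.*

*Proof.* Fix $G,H,S,\pi$ as in the assumption, and let $x$ be the value assigned to $s$. Let $P^*$ be a positive Markov chain along $\pi$ with $E[Y\mid s=x]\ne E[Y]$, and make all other variables independent. Since $\pi$ has no collider in $H$, the distribution $P^*$ belongs to the model.

Evaluate (1) at $P^*$. The factors for $S\setminus\{s\}$ cancel. If $s$ has no parent on $\pi$, the law of $Y$ is $P^*(Y\mid s=x)$. Otherwise, let $z$ be its nearest parent on $\pi$. The remaining denominator is then $P^*(s\mid z)$. Since $P^*(s,z,Y)=P^*(s\mid z)P^*(z,Y)$, the law of $Y$ is $P^*(Y)$.

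The difference between the two interventional means is therefore a nonzero rational function of the parameters, so it vanishes on a null set. There are finitely many choices of $G,H,S,\pi$. ∎

Our upper bounds use responses only through Assumption 1 and their dependence on the ancestor structure. In these models, one mean per experiment is therefore almost always enough.

The next statement is the counterpart of Theorem 1 of Wang et al. (2020).

**Proposition 2.** *Under Assumption 1, two members of $[\mathcal E]$ give the same effect of every $X_i$ on $Y$ if and only if they have the same ancestor structure.*

*Proof.* Equal ancestor structures give equal responses. Conversely, suppose the effects agree in $G$ and $H$, and let $u\to v$ be an edge in the ancestor structure of $H$. Extend it to a directed path to $Y$ in $H$. By Assumption 1 with $S=\{u\}$, the vertex $u$ has no parent on this path in $G$. Hence $u\to v$ in $G$. So the ancestor structure of $H$ is contained in that of $G$, and symmetry gives equality. ∎

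Accordingly, let $N$ be the least number of experiments with which a deterministic adaptive strategy identifies the ancestor structure for every $G\in[\mathcal E]$. Let $N_{\rm rand}$ be the corresponding worst-case expected number for randomized strategies that never err.

### 4.1. Graph Decomposition

**Definition 1 (Cells and exits).** Consider an ordered partition of $V$ into connected sets, called *cells*, each contained in a chain component. It *fits* $G\in[\mathcal E]$ if

1. all edges between cells point forward in $G$, and
2. a vertex with a neighbor in a later cell is adjacent to that entire cell.

The cell of $Y$ is *relevant*, and so is any cell with a neighbor in a later relevant cell. The *exits* are $Y$ and the vertices with a neighbor in a later relevant cell.

An exit other than $Y$ is a parent of every exit of some later relevant cell. Hence all exits are ancestors. A vertex is an ancestor exactly when it has a directed path inside its own cell to an exit. In particular, the relevant cells are those containing ancestors.

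The strategy starts from the chain components and refines them. It maintains a partition that fits some $G\in[\mathcal E]$ having the true ancestor structure. This $G$ gives the true responses, so we may treat it as the true DAG.

We may also change $G$, provided that its ancestor structure is preserved. By (F1) and Definition 1, reorienting a cell acyclically and without v-structures gives another member of $[\mathcal E]$ that the partition fits.

**Lemma 1 (Cutting).** *Let $X$ be a subset of a cell $C$. Suppose the directions of all edges between $X$ and $C\setminus X$ are known. Without further experiments, we can refine the partition so that it still fits $G$ and no cell meets both sets.*

We call this operation *cutting $X$*.

*Proof.* Start with the parts $X$ and $C\setminus X$, and repeat two operations. First, split any disconnected part into its components. Second, suppose a vertex $z\in C$ outside a part is a parent of some but not all of that part. Separate the children of $z$ from the rest of the part.

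The directions of edges between parts remain known. Indeed, let $b$ be a child of $z$ adjacent to a non-child $c$ in the same part. If $c\to z$, acyclicity gives $c\to b$. If $c$ is not adjacent to $z$, (F4) gives $b\to c$.

At termination, a vertex with an edge into a part is a parent of the whole part. A directed cycle of parts would thus give a directed cycle in $G$. Replace $C$ by the parts in topological order. ∎

### 4.2. Structure Inference

All our experiments are *admissible*: they leave at least one exit of every relevant cell outside $S$. This keeps a route to $Y$ open, so all cells can be examined in the same experiment. We therefore describe an experiment by giving $S\cap C$ for each relevant cell $C$.

**Lemma 2 (Queries).** *Let $S$ be admissible and $s\in S\cap C$. Let $B\subseteq C\setminus S$ be connected and contain an exit. Then the response determines whether $s$ has a parent in $B$.*

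*Proof.* Suppose the partition fits $G$ and $H$, that $r_G(S)=r_H(S)$, and that $s$ has a parent $z\in B$ in $H$. Begin with $s\leftarrow z$ and follow an induced path in $B$ from $z$ to an exit. Continue to $Y$ through exits of successively later cells, chosen outside $S$.

By (F4), this path has no collider in $H$. Assumption 1 implies that $s$ has a parent on it in $G$. That parent cannot lie in a later cell, so it lies in $B$. ∎

**Lemma 3.** *Suppose the exits of a relevant cell $C$ form a clique. Let $M$ consist of these exits and their common neighbors in $C$. The ancestors in $M$ form a clique, and one experiment identifies them. Afterwards, any cell contained in $M$ can be refined at no cost so that its relevant parts are cliques.*

*Proof.* Let $t^*$ be the last exit of $C$ in $G$. The ancestors in $M$ are $t^*$ and its parents in $M$, which form a clique by (F4). A non-exit $v\in M$ is a parent of $t^*$ exactly when some exit of $C$ is not a parent of $v$. To test this, intervene on all non-exits and apply Lemma 2 to single exits.

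Every edge between an ancestor and a non-ancestor points to the latter. So we can cut the set of ancestors from any cell contained in $M$. ∎

For $F\subseteq C$, let $N(F)$ be its set of neighbors in $C\setminus F$, and put $N[F]=F\cup N(F)$. Call a nonempty $U\subseteq C$ *convex* if $N(F)$ is a clique for every component $F$ of $C\setminus U$.

**Lemma 4 (Splitting).** *Let $U$ be convex in a relevant cell $C$. After two experiments, we can refine $C$ so that each new cell lies in $U$, or in $N[F]$ for a component $F$ of $C\setminus U$.*

*Proof.* Fix $F$. Let $N_1$ be the set of vertices of $N(F)$ with a parent in $F$, and let $N_0=N(F)\setminus N_1$. Then:

- Edges between $N_0$ and $F$ point into $F$.
- Edges between $N_1$ and $C\setminus N[F]$ point out of $N_1$, by (F4).
- Edges between $N_0$ and $N_1$ point into $N_1$. Indeed, a shortest path from $q\in N_0$ through $F$ to any vertex of $F$ is directed, by (F4). So $q$ is an ancestor of every vertex of $N_1$.

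Once $N_1$ is known, we can therefore cut $F\cup N_1$. Doing so for every $F$ proves the lemma. It remains to find $N_1$.

*Components with an exit.* If there are any, the first experiment intervenes on $U$. Lemma 2 with $B=F$ determines $N_1$.

*Components without an exit.* The second experiment intervenes on their union. Fix such an $F$. Call $(s,B)$ a *witness* if $s\in F$, the set $B$ is as in Lemma 2, and $s$ has a neighbor but no parent in $B$. The response determines all witnesses.

A witness exists exactly when $F$ contains an ancestor. Given a witness, a shortest path from $s$ through $B$ to an exit is directed, by (F4). Conversely, take a shortest directed path in $C$ from $F$ to an exit. It is induced, and only its first vertex $s_0$ lies in $F$. It avoids every other component $F'$ without an exit, since entering and leaving through the clique $N(F')$ would create a chord. The rest $B_0$ of this path thus gives a witness $(s_0,B_0)$, and $B_0$ consists of descendants of $s_0$.

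Suppose $F$ contains an ancestor. We claim that $q\in N(F)$ lies in $N_1$ exactly when some witness $(s,B)$ has $q\in B$.

Let $q\in N_1$. The set $B_0\cup\{q\}$ is connected, because $B_0$ meets the clique $N(F)$. If $q$ is not a parent of $s_0$, then $(s_0,B_0\cup\{q\})$ is a witness. Otherwise, choose a parent $s\in F$ of $q$. All of $B_0\cup\{q\}$ descends from $s$, so $(s,B_0\cup\{q\})$ is a witness.

Conversely, let $(s,B)$ be a witness and suppose $q\in B\cap N_0$. The vertex $s$ has a child $b\in B$, and $b\in N_1$. Thus $q\to b$, so $q$ and $s$ are adjacent by (F4). Then $q\to s$, a contradiction. This proves the claim.

Finally, suppose $F$ contains no ancestor. Use (F3) to reorient $N[F]$ with $N(F)$ first, in its present order. Vertices outside $F$ only lose parents, and no edge inside $C$ leaves $F$. Hence no cycle or v-structure is created. No ancestor has its parents changed. We may replace $G$ by this DAG, in which $N_1=\emptyset$. The sets $N_1$ of the other components are unaffected. ∎

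### 4.3. Intervention Variable Selection

**Definition 2 (Pipe).** A *pipe* is a directed path $v_1\to\dots\to v_m$ of ancestors, in some $G\in[\mathcal E]$, such that

1. $\mathrm{Pa}(v_{i+1})=\mathrm{Pa}(v_1)\cup\{v_i\}$ for $1\le i<m$, and
2. for $1<i<m$, the only child of $v_i$ that is an ancestor is $v_{i+1}$.

The pipe is *closed* if condition 2 holds for all $1\le i<m$.

Thus influence on $Y$ can leave a pipe only at its two ends, and can leave a closed pipe only at $v_m$. The parameters $\omega,\ell,\ell^\circ$ of Section 1 depend only on $\mathcal E$ and $Y$.

A vertex is *simplicial* if its neighbors form a clique. Let $\kappa(X)$ be the largest number of pairwise nonadjacent simplicial vertices of the undirected graph induced on $X$. A cell $C$ with $\kappa(C)\le2$ is a *strip*.

**Algorithm 1.** Start from the chain components and treat all relevant cells in parallel.

1. Split at convex sets, reducing the bound on $\kappa$ to its square root each time, until every relevant cell is a strip.
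2. With a constant number of experiments, reduce the strips to cliques and to paths whose exits are endpoints.
3. Search the cliques and paths until every relevant cell is a single vertex.

Output the graph induced on the relevant cells, oriented by their order.

The proofs of Propositions 3–5 specify the intervention sets for the three phases.

## 5. Theoretical Guarantee

Assumption 1 holds throughout this section. We first show that Algorithm 1 identifies the effects and count its experiments. We then compare the count with lower bounds.

### 5.1. Causal Effect Identifiability

**Lemma 5.** *Let $C'$ be a cell obtained by refining $C$, and let $C'\subseteq X\subseteq C$. Then $\kappa(C')\le\kappa(X)$.*

*Proof.* Let $v_1,\dots,v_k$ be pairwise nonadjacent simplicial vertices of $C'$. We associate a simplicial vertex $u_i$ of $X$ with each $v_i$.

If $v_i$ has no neighbor in $X$ that lies in a later cell, put $u_i=v_i$. Its neighbors in $X\setminus C'$ are parents of all of $C'$, so it is simplicial in $X$ by (F4). Otherwise, move to such a later neighbor and follow directed edges in $X$ until reaching a vertex $u_i$ with no child in $X$. This vertex is simplicial by (F4).

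Suppose $u_i$ and $u_j$ were equal or adjacent for some $i\ne j$. Then a path in $X$ would join $v_i$ to $v_j$ with all interior vertices in later cells. A shortest such path is induced, and both of its end edges point inward. This contradicts (F4). ∎

In particular, refining a strip produces strips.

**Proposition 3 (Phase 1).** *After $2\lceil\log_2\log_2(p+1)\rceil$ experiments, every relevant cell is a strip.*

*Proof.* Suppose $\kappa(C)\le q^2$ for an integer $q\ge2$. For $F\subseteq C$, let $w(F)$ be the largest number of pairwise nonadjacent vertices of $F$ that are simplicial in $C$. Choose a minimal convex set $U$ such that every component $F$ of $C\setminus U$ has $w(F)\le q-1$. Such a set exists because $C$ qualifies. Each component satisfies $\kappa(N[F])\le w(F)+1\le q$.

We claim that $\kappa(U)\le q$. This is clear if $|U|=1$. Otherwise, let $u$ be simplicial in $U$. Removing $u$ from $U$ merges it with its adjacent components into one component $F_u$. The neighborhood of $F_u$ is the clique of neighbors of $u$ in $U$. So $U\setminus\{u\}$ is convex, and minimality gives $w(F_u)\ge q$.

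For nonadjacent simplicial vertices $u,u'$ of $U$, no component of $C\setminus U$ is adjacent to both. Hence $F_u$ and $F_{u'}$ are disjoint and nonadjacent. It follows that $q\,\kappa(U)\le\kappa(C)\le q^2$, which proves the claim.

By Lemmas 4 and 5, two experiments reduce the bound on $\kappa$ from $q^2$ to $q$. Initially $\kappa\le2^{2^k}$ with $k=\lceil\log_2\log_2(p+1)\rceil$, so $k$ repetitions suffice. ∎

**The structure of a strip.** Let $C$ be a strip that is not a clique. A vertex is simplicial exactly when it belongs to only one maximal clique. Every leaf of a clique tree contains such a vertex, and simplicial vertices in different maximal cliques are nonadjacent. Hence every clique tree of $C$ is a path $K_1,\dots,K_m$, and no vertex belongs only to an interior clique.

Each vertex $v$ occupies an interval of indices $[b(v),d(v)]$. We say that it *begins* at $b(v)$ and *ends* at $d(v)$. It is *short* if $d(v)=b(v)+1$. By maximality of the cliques, at every index some vertex begins and some vertex ends. Write $K[g,h]=K_g\cup\dots\cup K_h$. For $1\le j<m$, partition $C$ into

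$$L_j=\{v:d(v)\le j\},\qquad Q_j=K_j\cap K_{j+1},\qquad R_j=\{v:b(v)>j\}.$$

A vertex beginning at an interior index $i$ is adjacent to all vertices beginning at $i+1$. So $R_j$ is connected, and by symmetry so is $L_j$. These two sets are nonadjacent, and every vertex of $Q_j$ has neighbors in both.

To *cut gap $j$* is to refine the partition so that no relevant cell meets both $L_j$ and $R_j$. There are two ways to do this.

**(a) With two experiments.** For a relevant cell $C'\subseteq C$ meeting both sets, apply Lemma 4 to the convex set $C'\setminus R_j$. Different cells can use different gaps in the same experiments.

**(b) At no cost, if some vertex of $Q_j$ is known to have a parent in $L_j$, or is known to have one in $R_j$.** These two events cannot both occur. Suppose $z\to q$ and $z'\to q'$, with $z\in L_j$, $z'\in R_j$ and $q,q'\in Q_j$. The edge $z\to q$, followed by a shortest path through $R_j$ to $z'$, is induced and hence directed. Symmetrically there is a directed path from $z'$ to $z$, which gives a cycle. So in the first event all edges between $Q_j$ and $R_j$ point into $R_j$, and we cut $R_j$. In the second we cut $L_j$.

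The *window* of a cell $C'\subseteq C$ is a minimal interval $[g,h]$ with $C'\subseteq K[g,h]$. Once gap $j$ is cut, no relevant cell has a window with $g\le j<h$.

Choose an exit $t$ of $C$ with the largest beginning $\beta=b(t)$. Put $a_\beta=t$. For $2\le i<\beta$, let $a_i$ be a vertex that begins at $i$ and ends as late as possible. Then $a_2,\dots,a_\beta$ is a path. Call a vertex *stuck* if it equals $a_i$ for some $i\ge3$ such that $a_{i-1}$ is short.

Call $[g,h]$ *tight* if $h\le\beta$ and every vertex ending strictly between $g$ and $h$ is stuck. We also call an interval tight if it meets this definition after the clique path is reversed.

**Lemma 6 (Probing).** *With $O(1)$ experiments, a relevant strip can be refined so that every relevant new cell is a clique or has a tight window.*

*Proof.* For each $1<j<\beta$ at which a non-stuck vertex ends, choose one such vertex $s_j$. It begins before $j$, so $s_j\ne a_j$. Also $s_j\ne t$.

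Declare conflicts between $s_j$ and $a_j$, and between $a_i$ and $a_{i+1}$. Each vertex has at most four conflicts. We can therefore divide the chosen vertices into five conflict-free classes. Intervene on each class in turn.

Consider the experiment $S$ containing $s_j$, and put $B=\{a_j,\dots,a_\beta\}\setminus S$. This set contains $a_j$ and $t$. It is also connected. Indeed, if $a_i\in S$ with $j<i<\beta$, then $a_{i-1},a_{i+1}\notin S$. Since $a_i$ is not stuck, $a_{i-1}$ is not short and is thus adjacent to $a_{i+1}$.

Lemma 2 now tells us whether $s_j$ has a parent in $B$.

- If it does, then $s_j\in Q_{j-1}$ has a parent in $R_{j-1}$, and (b) cuts gap $j-1$.
- If it does not, then $s_j\to a_j$. So $a_j\in Q_j$ has a parent in $L_j$, and (b) cuts gap $j$.

In either case, $j$ is not strictly inside the window of any relevant new cell.

Run the five mirror-image experiments too. They treat the indices $\delta<j<m$, where $\delta$ is the smallest end of an exit. If $\beta<\delta$, the exits form a clique, and we also run the experiment of Lemma 3. All these experiments are performed on $C$ before it is refined. Then make the cuts above, and cut gaps $\beta$ and $\delta$ by (a) when these gaps exist.

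Let $[g,h]$ be the window of a relevant new cell. If $h\le\beta$ or $g\ge\delta$, it is tight. Otherwise $\beta<g\le h\le\delta$, so every exit of $C$ lies in each of $K_g,\dots,K_h$. The cell then lies in the set $M$ of Lemma 3, which reduces it to cliques. ∎

**Proposition 4 (Phase 2).** *With $O(1)$ further experiments, every relevant cell becomes a clique, or a path whose exits are endpoints.*

*Proof.* Cells that have become cliques are left alone.

*Step 1: make the interior vertices short.* Apply Lemma 6 and consider a cell with a tight window $[g,h]$, reversing the clique path if necessary. Call $v$ *inner* if $g<b(v)\le d(v)<h$.

An inner vertex is stuck, so it is some $a_i$ with $a_{i-1}$ short. If $i-1>g$, then $a_{i-1}$ is inner as well. Hence the inner vertices, if there are any, are $a_{g+1},\dots,a_k$ for some $k$. All but possibly $a_k$ are short. Cut gap $k$.

Each relevant cell $C'$ now lies in some $K[g',h']$ whose inner vertices are all short. Pairwise intersecting intervals have a common point, so the maximal cliques of $C'$ are among the sets $K_j\cap C'$ with $g'\le j\le h'$. Listed in order, they form a clique path of the strip $C'$. Its first clique contains $K_{g'}\cap C'$, and its last contains $K_{h'}\cap C'$. In this clique path, every vertex outside the two end cliques is therefore short.

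*Step 2: obtain a clique joined to a path.* Apply Lemma 6 again, using these new clique paths. Let $[g,h]$ be a tight window, again reversing if necessary, and let $g<j<h$.

A vertex ending at $j$ is stuck, so it begins at an index at least $3$. It lies in neither end clique and is thus short. Hence it equals $a_{j-1}$. Since $a_{j-1}$ was chosen to end as late as possible, every vertex beginning at $j-1$ ends at $j$. So $a_{j-1}$ is the only vertex that begins at $j-1$, and the only vertex that ends at $j$.

Consequently there is a fixed clique $W$ with

$$K_j=W\cup\{a_{j-1},a_j\}\qquad(g+1\le j\le h-2).$$

Cut those of the gaps $g$, $h-2$ and $h-1$ that lie in the window. Every relevant cell is now a clique $W'$ completely joined to an induced subgraph $J$ of a path. Either part may be empty.

*Step 3: separate the clique from the path.* If $W'$ or $J$ is empty, the cell is already a path or a clique. If $J$ is disconnected, $\kappa\le2$ forces it to have exactly two components, each a clique. The cell then has two maximal cliques, and we cut its only gap. If $J$ contains no exit, Lemma 3 applies with $M$ equal to the whole cell.

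In the remaining case, $J$ is a path containing an exit $t$. Intervene on $W'$ and apply Lemma 2 to the subpaths of $J$ starting at $t$. If no vertex of $W'$ has a parent in $J$, cut $W'$. Otherwise, a minimal such subpath containing a parent identifies a vertex $z\in J$ with a child in $W'$.

By (F4), all edges of $J$ point away from one vertex $\rho$. If $z'\in J$ has a child $w\in W'$, then $\rho\to w$ by acyclicity. By (F4), $z'$ equals or is adjacent to $\rho$. So $\rho$ and all such vertices $z'$ are within distance two of $z$ along $J$.

Let $X$ be the set of vertices of $J$ farther than two from $z$. All edges between $X$ and the rest of the cell point into $X$, so we cut $X$. The new cells inside $X$ are paths. The others lie in at most four consecutive maximal cliques, and cutting at most three gaps turns the relevant ones into cliques.

*Step 4: isolate the exits of paths.* In each path with an exit at an even position, intervene on all odd positions. Then do the same with the parities exchanged. Lemma 2 reveals the direction of every path edge at an exit. Cut each exit. The remaining cells are subpaths of former non-exits, so only their endpoints can be exits. ∎

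**Proposition 5 (Phase 3).** *The ancestor structure can now be identified with at most $\lceil\Lambda\rceil$ further experiments. A randomized strategy needs at most $\lambda+\log_2\log_2(p+1)+O(1)$ further experiments in expectation.*

*Proof.* *Paths.* Let $v_1,\dots,v_m$ be a relevant path cell in which $v_m$ is an exit. Reorienting it as $v_1\to\dots\to v_m$ exhibits a pipe, which is closed if $v_1$ is not an exit. Hence $m\le\ell^\circ$ when there is one exit, and $m\le\ell$ when there are two. By (F4), it suffices to locate the source of the path in $G$.

With one exit, intervene on the first $\lfloor m/2\rfloor$ vertices. Lemma 2 reveals the direction of the edge between the two halves, and thus which half contains the source. With two exits and $m\ge3$, divide the path into three nearly equal subpaths and intervene on the middle one. The two boundary edges reveal which part contains the source. A path with $m=2$ takes one experiment.

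All vertices outside the part containing the source can be cut into single cells. That part has one exit, at its right end, in the first case. It has exits at both ends in the second. The cost is therefore at most $\lceil\log_2m\rceil$ or $\lceil\log_3m\rceil$, respectively.

*Cliques.* Let $C$ be a relevant clique with $m\ge2$ vertices and exit set $R$. Choose $T\subseteq C$ of size $\lceil m/2\rceil$ with $T\subseteq R$ or $R\subseteq T$. Intervene on $C\setminus T$.

If $T\subseteq R$, Lemma 2 applied to single exits reveals all edges between $T$ and $C\setminus T$.

If $R\subseteq T$, it reveals for each $s\in C\setminus T$ which exits are children of $s$. If some exit $t$ is a child of $s$, the sets $B=\{a,t\}$ with $a\in T$ reveal all edges between $s$ and $T$. Otherwise $s$ is not an ancestor, and we may move it to the end of the order of $C$ in $G$.

In both cases we can cut $T$. The new cells have at most $\lceil m/2\rceil$ vertices, so $\lceil\log_2\omega\rceil$ experiments suffice. Paths and cliques are searched in the same experiments, which gives the bound $\lceil\Lambda\rceil$.

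*Randomized treatment of cliques.* First use Lemma 3 so that every relevant clique cell consists of ancestors. Its order is then fixed by the true DAG. Color its vertices independently and uniformly with two colors. For each color that contains an exit, intervene on the other color.

The last vertex of the clique is an exit. Lemma 2 therefore finds an exit $t$ that is a child of every vertex of the other color. The sets $B=\{a,t\}$, with $a$ of the same color as $t$, then reveal all edges between the colors. After cutting, each cell is a monochromatic run of consecutive vertices.

Put $k=\lceil2\log_2(p+1)\rceil$. The probability that any clique has a run longer than $k$ is at most $(p+1)2^{-k}\le1/(p+1)$. The deterministic procedure thus finishes all cliques with expected cost at most

$$\lceil\log_2k\rceil+\frac{\lceil\log_2(p+1)\rceil}{p+1}.$$

Adding $\lceil\lambda\rceil$ for the paths gives the stated bound.

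At the end of either procedure, the relevant cells are exactly the ancestors, one per cell. Their order orients all edges among them. ∎

### 5.2. Intervention Cost Analysis

**Proposition 6.** *We have $N\ge\log_2\omega$, even if all variables are observed after each experiment. We also have $N\ge N_{\rm rand}\ge\lambda$.*

*Proof.* *Cliques.* Let $K$ be a clique of size $\omega$ in a relevant chain component. By (F3), there is a member of $[\mathcal E]$ in which $K$ comes first in that component. Permuting $K$ while fixing all other edges gives further members. Let $k\in K$ begin a shortest path inside the component from $K$ to an exit. By (F4), $k$ is an ancestor in all these DAGs.

An adversary fixes the order of $K$ except within one block of consecutive positions, initially all of $K$. It ensures that some remaining order has $k$ last. Given $S$, it divides the block into its parts inside and outside $S$. It places one part after the other, with the part containing $k$, if any, second. It fixes the order of the smaller part, putting $k$ last if it lies there. The larger part becomes the new block.

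In (1), the factors of the new block are either all deleted or multiply to a conditional density that does not depend on its order. All remaining DAGs therefore give the same joint interventional distribution.

After fewer than $\log_2\omega$ experiments, the block has at least two vertices. In an order with $k$ last, all of $K$ consists of ancestors. Any other remaining order has a different ancestor structure.

*Pipes.* Let $v_1\to\dots\to v_m$ be a pipe in $G$, with $W=\mathrm{Pa}(v_1)$. Let $G_i$ be obtained by reversing its first $i-1$ edges in turn. By (F1), $G_i\in[\mathcal E]$. In $G_i$, the vertex $v_i$ is an ancestor and is the only pipe vertex without a parent on the pipe. So the $m$ ancestor structures are distinct.

The ancestor set of $G$ is closed under taking parents in every $G_i$. We may therefore compute all responses from the factors of this set. Only the factors of pipe vertices depend on $i$. If $S$ misses the pipe, their product is $P(v_1,\dots,v_m\mid W)$ for every $i$.

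Otherwise, let $j\le k$ be the first and last indices of pipe vertices in $S$. The non-intervened vertices between $v_j$ and $v_k$ integrate out, by condition 2 of Definition 2. The factors to the left of $v_j$ multiply to

$$P(v_1,\dots,v_{j-1}\mid W)\ \text{ if } i<j,\qquad P(v_1,\dots,v_{j-1}\mid v_j,W)\ \text{ if } i\ge j.$$

Likewise, the product of the factors to the right of $v_k$ depends only on whether $i>k$. Each experiment thus has at most three possible responses on $G_1,\dots,G_m$. For a closed pipe the left factors also integrate out, which leaves at most two.

A decision tree with branching at most $d$ that distinguishes $m$ equally likely alternatives has average depth at least $\log_dm$. Averaging over the random choices of the strategy gives $N_{\rm rand}\ge\lambda$. ∎

Propositions 2–6 together prove the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\mathcal E$ be any essential graph on $X_1,\dots,X_p,Y$, and let $P$ be a positive distribution that is Markov to $[\mathcal E]$ and satisfies Assumption 1. The optimal numbers of adaptive joint experiments that identify all causal effects on $Y$ from exact responses satisfy*

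$$\Lambda\le N\le\Lambda+2\log_2\log_2(p+1)+c,$$

$$\lambda\le N_{\rm rand}\le\lambda+3\log_2\log_2(p+1)+c.$$

Since the clique lower bound holds under full observation, we obtain the following comparison.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose $\ell\le\omega$. Then $N$ exceeds the deterministic cost under full observation by at most $2\log_2\log_2(p+1)+c$.*

## 6. An Example That Needs the Additive Term

**Theorem 2.** *For every $n\ge1$ there is an essential graph with $\omega=3$, $\ell\le2n+2$ and $\log_2\log_2(p+1)\le n+2$ such that $N\ge n+1$ for every $P$ as in Theorem 1. Along this family,*

$$N-\Lambda\ge(1-o(1))\log_2\log_2p.$$

*Proof.* *Construction.* Give $Y$ generation $0$ and run $0$. To each vertex $t$ of generation less than $2^{n+1}-1$ and run less than $2n$, attach a *diamond*. It has three new vertices $a,b,c$ of the next generation, and edges $ta,tb,ab,ac,bc$. Set

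$$\mathrm{run}(a)=\mathrm{run}(b)=\mathrm{run}(t)+1,\qquad\mathrm{run}(c)=0.$$

The result is an undirected connected chordal graph, and hence an essential graph. It has $\omega=3$ and at most $3^{2^{n+1}}$ vertices. Regard $a,b,c$ as the children of $t$ in a construction tree. Say that $v$ is *below* $u$ if it lies in the subtree of $u$, allowing $v=u$.

*Pipes are short.* A pipe is an induced path. Suppose $v_i$ and $v_{i+2}$ have a common neighbor $u\ne v_{i+1}$. Acyclicity and (F4) give $u\to v_{i+2}$. So $u\in\mathrm{Pa}(v_1)$, and $u$ is adjacent to the whole pipe. The pipe and $u$ then form a 2-connected subgraph, which lies in one diamond. Hence $m\le3$.

Otherwise, the pipe uses at most one edge of each diamond. It extends to a path ending at $Y$, so it leaves each diamond through the vertex $t$ of that diamond. Every edge except possibly the last thus lowers the run by one. This gives $m\le2n+2$.

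*Candidate DAGs.* For each vertex $v$, define $G_v$ by ordering each diamond as follows:

- $a,t,b,c$ if $v$ is below $a$;
- $b,t,a,c$ if $v$ is below $b$;
- $c,a,b,t$ if $v$ is below $c$;
- $t,a,b,c$ otherwise.

The parents of each vertex lie in one diamond and form a clique, so $G_v\in[\mathcal E]$. Its ancestor set $A(v)$ is given by $A(Y)=\{Y\}$ and

$$A(a)=A(t)\cup\{a\},\qquad A(b)=A(t)\cup\{b\},\qquad A(c)=A(t)\cup\{a,b,c\}.$$

These sets are distinct for distinct $v$.

Let $v$ be below $u$. Then $G_v$ and $G_u$ agree on $A(u)$, and $A(v)\setminus A(u)$ has edges into $A(u)$ only at $u$. Therefore

$$r_{G_v}(S)=r_{G_u}(S)\quad\text{if }u\in S\ \text{ or }\ S\cap(A(v)\setminus A(u))=\emptyset.\tag{2}$$

Indeed, if $u\in S$, the additional vertices have no influence on $Y$. If neither they nor $u$ are intervened on, integrating them out leaves the factor $P(u)$, as in $G_u$.

*The adversary.* Let $0\le i\le n$, and let $u$ have run $0$ and generation at most $2^{n+1}-2^{i+1}$. Let $T_i(u)$ consist of the vertices at most $2^{i+1}-1$ generations below $u$ whose tree path from $u$ has all runs at most $2i$. We show by induction that distinguishing the DAGs $G_v$ with $v\in T_i(u)$ takes at least $i+1$ experiments.

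The set $T_0(u)$ has two elements, which gives the base case. For $i\ge1$, let $S$ be the first experiment. Let $Z$ consist of the vertices at most $2^i-1$ generations below $u$ whose tree path from $u$ has all runs at most $2i-1$.

Suppose $S$ contains some $w\in Z$. Then $w$ has an attached diamond, with a $c$-vertex $c_w$. We have $T_{i-1}(c_w)\subseteq T_i(u)$, and by (2) all its members give the same response.

Suppose instead that $S$ misses $Z$. Every $v\in T_{i-1}(u)$ satisfies $A(v)\setminus A(u)\subseteq Z$. By (2), all members of $T_{i-1}(u)$ give the same response.

In both cases at least $i$ more experiments are needed, which completes the induction. Taking $u=Y$ and $i=n$ gives $N\ge n+1$. Finally, $\Lambda\le\log_2(2n+2)$ and $n\ge\log_2\log_2(p+1)-2$, which gives the last assertion. ∎

## 7. Conclusion

With exact responses, no latent variables and joint interventional faithfulness, cliques and pipes determine the cost of joint response-only experiments on every essential graph, up to an additive $O(\log\log p)$. Cliques are already an obstruction under full observation, and randomization absorbs their cost into the additive term. Pipes are the obstruction created by measuring only $Y$, and their cost remains under randomization. We leave open the corresponding characterization for interventions of bounded size, as well as the sample and computational cost of the inference steps.
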